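# A short proof of the optimal noise theorem for Bregman contrastive estimation: Orthogonality and a $\chi^2$ identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Bregman contrastive estimation (BCE) fits an unnormalized model by classifying data against artificial noise. Fujii, Sasaki and Kanamori determined the noise distributions that minimize its first-order mean-squared error under robustness constraints. This paper gives a shorter proof of their theorem from two identities. The first is an orthogonality relation, which removes the Bregman generator from the first-order error without computing any Taylor coefficient. The second is the expansion of a $\chi^2$-divergence, which proves optimality and uniqueness under both constraints, boundary cases included. The same two identities give the other optimal noise distributions of those authors and the optimality of noise contrastive estimation within BCE.

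## 1 INTRODUCTION

Many statistical models are known only up to a normalizing constant. Noise contrastive estimation (NCE) [Gutmann and Hyvärinen, 2012] fits such models by logistic regression between data and noise, and Pihlaja et al. [2010] extended it to a family of losses. Accuracy depends on both the loss and the noise. Uehara et al. [2018] showed that the logistic loss has the smallest asymptotic variance. Chehab et al. [2022] found the best noise for NCE to first order around the data distribution.

Fujii, Sasaki and Kanamori [2026], cited below as FSK, introduced BCE, which applies a Bregman divergence with generator $\varphi$ to the class posterior. Their analysis culminates in their Theorem 5, on the optimal noise under robustness constraints, and we take this as their main theorem. It has a statistical part: the first-order mean-squared error (MSE) is one explicit functional of the noise, whatever $\varphi$ is. It also has a variational part, in which that functional is minimized under a pointwise or an integral constraint.

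This paper simplifies both parts. For the first, we normalize the estimating function so that it differs from the optimal one by a small *orthogonal* residual, which then matters only at second order. For the second, we note that both minimizers have the form $\sqrt{\kappa q^2+v}$, where $q$ is the unconstrained minimizer. A one-line identity certifies any density of this form. The theorem is obtained in full, together with uniqueness, and no result of FSK is used. Their Theorems 2, 3 and 4 follow in a few more lines.

Section 2 recalls BCE and the existing proofs. Section 3 rewrites the asymptotic variance, Section 4 states the main theorem, and Section 5 concludes. Appendix A lists the notation. The whole proof of the main theorem is Appendix D, which relies only on definitions (1) and (3) and their restatement (4). Appendices B and C contain supporting results that it does not use.

## 2 BACKGROUND

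All densities and integrals refer to a $\sigma$-finite measure $\mu$. We observe independent samples $x_1,\dots,x_n$ from a data density $p_{\rm d}$ and $y_1,\dots,y_{n_{\rm y}}$ from a noise density $p_{\rm n}$, with $\hat\nu:=n_{\rm y}/n\to\nu\in(0,\infty)$. We write $\mathbb E$ for the expectation under $p_{\rm d}$ and put $r:=p_{\rm d}/p_{\rm n}$. Our conventions are $0/0=0\cdot\infty=0$, and $b/0=\infty$ for $b>0$.

### 2.1 BREGMAN CONTRASTIVE ESTIMATION

Let $p_{\rm m}(x;\theta)=q_{\rm m}(x;\theta)/Z(\theta)$ be a parametric model. Its unnormalized version is $p^0_{\rm m}(x;\alpha)=e^{-c}q_{\rm m}(x;\theta)$, with $\alpha=(\theta,c)$. Let $\varphi$ be strictly convex and twice differentiable on $(0,1)$, and put $\Phi(z):=\varphi(z)+\varphi(1-z)$. For odds $t>0$ and posterior $z=t/(1+t)$, define

$$\ell_0(t):=-\Phi(z)-(1-z)\Phi'(z),\qquad \ell_1(t):=-\Phi(z)+z\Phi'(z),$$

$$A(t):=\Phi''(z)\,z(1-z)^2\ \ge 0.\tag{1}$$

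Differentiation gives $\ell_0'(t)=-A(t)/t$ and $\ell_1'(t)=A(t)$. With $t_\alpha:=p^0_{\rm m}(\cdot;\alpha)/(\hat\nu p_{\rm n})$, the BCE estimator $\hat\alpha$ minimizes

$$\hat{\mathcal L}(\alpha):=\frac1n\sum_{i=1}^n\ell_0(t_\alpha(x_i))+\frac1n\sum_{j=1}^{n_{\rm y}}\ell_1(t_\alpha(y_j)).\tag{2}$$

The population version is denoted by $\mathcal L$. NCE is the case $\varphi(z)=z\log z$, for which $A(t)=1/(1+t)$.

### 2.2 EXISTING PROOFS AND RELATED IDEAS

For NCE, Chehab et al. [2022] obtain the first-order MSE by Taylor expansion. For general $\varphi$, FSK (Appendix I) expand the two posteriors, the weight, two products of these, two matrices and a matrix inverse. Their coefficients involve $\varphi''$ and $\varphi'''$ and cancel in the final product. They then use a variational derivative for the unconstrained problem and a separate lemma for each type of constraint (Appendices J and K). Each lemma needs its own argument at the boundary of feasibility. We know of no other proof of their theorem.

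The ideas used here have classical origins. Orthogonality to the optimal estimating function is the argument behind the Gauss–Markov theorem and the theory of Godambe [1960]. On a finite space, the variational problem is the allocation problem of Neyman [1934], which Stuart [1954] solved by the Cauchy–Schwarz inequality. Several variance constraints [Bethel, 1989] and pointwise bounds [Wójciak, 2022, Wesołowski et al., 2023] have been treated through the Karush–Kuhn–Tucker conditions.

Our Lemma 1 is a Lagrangian sufficiency argument in the sense of Everett [1963]. For the integral constraint, it is FSK's Cauchy–Schwarz step with the remainder retained. As in FSK, the multipliers exist by the intermediate value theorem. Our contribution is to replace the expansion by orthogonality and to cover every optimization case by one identity.

## 3 ASYMPTOTIC ANALYSIS: NORMALITY AND EFFICIENCY

Suppose that $p_{\rm d}=p^0_{\rm m}(\cdot;\alpha_\star)$ for an interior point $\alpha_\star$, and that the model has a common support $\mathcal D\subseteq\operatorname{supp}p_{\rm n}$. On $\mathcal D$, put $g:=\nabla_\alpha\log p^0_{\rm m}(\cdot;\alpha_\star)$ and $a:=A(r/\nu)$; both are set to zero elsewhere. Define

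$$J:=\mathbb E[a\,gg^\top],\qquad I:=\mathbb E\Big[\Big(1+\frac r\nu\Big)a^2gg^\top\Big]-\Big(1+\frac1\nu\Big)\mathbb E[ag]\,\mathbb E[ag]^\top,\qquad \Lambda_\varphi:=J^{-1}IJ^{-1}.\tag{3}$$

These are the matrices of FSK's Theorem 1, because in their notation $a=w_\varphi f_1^\star$ and $1/f_1^\star=1+r/\nu$. In terms of the normalized estimating function $\psi:=J^{-1}ag$, definition (3) reads

$$\mathbb E[\psi g^\top]=\mathrm{Id},\qquad \Lambda_\varphi=\mathbb E\Big[\Big(1+\frac r\nu\Big)\psi\psi^\top\Big]-\Big(1+\frac1\nu\Big)\mathbb E[\psi]\,\mathbb E[\psi]^\top.\tag{4}$$

The first equation holds for every loss and every noise. Hence *the difference of two normalized estimating functions is orthogonal to $g$.*

### 3.1 NORMALITY OF BCE

The main theorem is a statement about the matrix (3). For completeness, we also justify its interpretation as an asymptotic variance, under these assumptions:

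(A1) $\inf_{\|\alpha-\alpha_\star\|\ge\epsilon}\mathcal L(\alpha)>\mathcal L(\alpha_\star)$ for all $\epsilon>0$, and $\sup_\alpha|\hat{\mathcal L}-\mathcal L|\to0$ in probability.

(A2) Near $\alpha_\star$, the function $p^0_{\rm m}(x;\cdot)$ has continuous second derivatives, bounded by a $\mu$-integrable function of $x$.

(A3) $A$ is continuously differentiable, and $(1+t)A(t)$ and $tA'(t)$ are bounded.

**Proposition 1** (Asymptotic normality)**.** *If (A1–3) hold and $J$ is invertible, then $\sqrt n(\hat\alpha-\alpha_\star)\to N(0,\Lambda_\varphi)$ in distribution.*

Appendix B contains the proof. Assumptions (A1–2) follow from those of FSK's Theorem 1. Assumption (A3) is not stated there, and we do not claim Proposition 1 without it. Since $t\,\frac{d}{dt}=z(1-z)\frac{d}{dz}$, it holds for every $\varphi\in\mathcal C^3[0,1]$, for NCE, and for the power generators $z^{\beta+1}/(\beta(\beta+1))$ with $\beta>0$. It therefore covers all four examples of FSK. No other result below uses (A3).

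### 3.2 EFFICIENCY OF BCE

Orthogonality gives FSK's Theorem 2, which is a form of Theorem 3 of Uehara et al. [2018], with an exact expression for the loss of efficiency.

**Proposition 2** (Optimality of NCE)**.** *Whenever (3) is well defined for $\varphi$ and for NCE,*

$$\Lambda_\varphi-\Lambda_{\rm NCE}=\mathbb E\Big[\Big(1+\frac r\nu\Big)(\psi-\psi_{\rm NCE})(\psi-\psi_{\rm NCE})^\top\Big]\succeq0 .$$

*The difference vanishes if the weight $w_\varphi=(1+r/\nu)a$ is constant.*

This is proved in Appendix C.

## 4 THE OPTIMAL NOISE DISTRIBUTION UNDER ROBUSTNESS CONSTRAINTS

As in Section 5 of FSK, the function $g$ in (3) and (4) is now the Fisher score $\nabla_\theta\log p_{\rm m}(\cdot;\theta_\star)$, with $\mathbb E[g]=0$. The criterion is $\mathrm{MSE}:=\operatorname{Tr}(\Lambda_\varphi)/n$. The assumptions are theirs:

(B1) $p_{\rm n}$ is a probability density with $\|r-1\|_\infty\le\epsilon$, for a small $\epsilon$.

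(B2) $\varphi$ is of class $\mathcal C^3$.

(B3) The Fisher information $I_{\rm F}:=\mathbb E[gg^\top]$ is finite and positive definite.

We take for granted that MSE is defined at the base point $p_{\rm n}=p_{\rm d}$, that is, $A(1/\nu)>0$. FSK do the same when they divide by their constant $C_1$. Put

$$s:=I_{\rm F}^{-1}g,\qquad Z_{\rm n}:=\mathbb E\|s\|,\qquad q:=\frac{p_{\rm d}\|s\|}{Z_{\rm n}},\qquad F(p):=\int\frac{q^2}{p}.$$

The density $q$ is FSK's $p_{\rm n}^{\rm opt}$. For positive constants $\gamma$, $C'$ and $C''$, the two robustness constraints are

$$\frac{p_{\rm d}(x)\|g(x)\|^\gamma}{p_{\rm n}(x)}\le C'\quad\text{for all }x,\tag{5}$$

$$\int\frac{p_{\rm d}\|g\|^\gamma}{p_{\rm n}}\le C''.\tag{6}$$

**Theorem 1** (Optimal noise with robustness; FSK, Theorem 5)**.** *Assume (B2–3).*

*(a) As $\epsilon\to0$, uniformly over $p_{\rm n}$ satisfying (B1),*

$$n\,\mathrm{MSE}=\operatorname{Tr}(I_{\rm F}^{-1})+\frac{Z_{\rm n}^2}{\nu}F(p_{\rm n})+O(\epsilon^2).\tag{7}$$

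*Thus, for every $\varphi$, minimizing the first-order MSE means minimizing $F$.*

*(b) Suppose that some density satisfies (5), which is equivalent to $\mathbb E\|g\|^\gamma\le C'$. Then the unique minimizer of $F$ under (5) is*

$$\hat p^{\rm opt}_{\rm n}=\max\big(p_{\rm d}\|g\|^\gamma/C',\ \lambda q\big),\tag{8}$$

*where $\lambda\ge0$ is any value for which (8) integrates to one. Such a value exists in $[0,1]$.*

*(c) Suppose that $\int\sqrt{p_{\rm d}\|g\|^\gamma}\le\sqrt{C''}$. Then the unique minimizer of $F$ under (6) is*

$$\bar p^{\rm opt}_{\rm n}\propto\sqrt{q^2+\lambda\,p_{\rm d}\|g\|^\gamma},\tag{9}$$

*read as $\bar p^{\rm opt}_{\rm n}\propto\sqrt{p_{\rm d}}\,\|g\|^{\gamma/2}$ when $\lambda=\infty$. Any $\lambda\in[0,\infty]$ that gives equality in (6) may be used, and $\lambda=0$ may be used if $q$ satisfies (6). If $q$ violates (6), some $\lambda\in(0,\infty]$ gives equality.*

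Appendix D contains the proof. Uniqueness is meant $\mu$-almost everywhere. Formula (7) agrees with FSK's equation (44), and equality in (6) is their equation (49). As in FSK, the first-order criterion is minimized over all densities satisfying the constraint. The minimizers need not satisfy (B1), and they are not claimed to minimize the exact MSE.

Part (c) includes the case in which the constraint is inactive. FSK set this case aside, but it does occur, for example on a finite space when $g$ never vanishes and $C''$ is large.

The same proof yields their two remaining optimal noise distributions.

**Corollary 1** (FSK, Theorems 3 and 4)**.** *Without constraints, the unique minimizer of $F$ is $q$. Under $\int(p_{\rm d}-p_{\rm n})^2/p_{\rm n}\le C_\epsilon$ with $C_\epsilon\ge0$, the unique minimizer is proportional to $\sqrt{q^2+\lambda p_{\rm d}^2}$. Here $\lambda$ is chosen as in Theorem 1(c), and $\lambda=\infty$ gives $p_{\rm d}$.*

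## 5 CONCLUSION

The optimal noise theorem for BCE rests on two elementary facts. Near the data distribution, the generator changes the estimating function only by a small term orthogonal to the score, so it has no first-order effect on MSE. The resulting criterion and the constraints are linear in $1/p_{\rm n}$, so a single $\chi^2$ identity identifies every minimizer.

# Supplementary Material

## A NOTATION

| Symbol | Meaning |
|---|---|
| $\mathbb E$ | Expectation under the data density $p_{\rm d}$ |
| $r$, $\nu$ | Density ratio $p_{\rm d}/p_{\rm n}$ and limiting sample ratio |
| $a=A(r/\nu)$ | Weight of the estimating function |
| $g$, $I_{\rm F}$, $s$ | Score, Fisher information and $I_{\rm F}^{-1}g$ |
| $\psi=J^{-1}ag$ | Normalized estimating function |
| $q$ | Unconstrained optimal noise $p_{\rm d}\lVert s\rVert/Z_{\rm n}$ |
| $F(p)$ | First-order criterion $\int q^2/p$ |
| $\chi^2(p_*,p)$ | Pearson divergence $\int(p_*-p)^2/p=\int p_*^2/p-1$ |

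## B PROOF OF PROPOSITION 1

We compare the risk with a quadratic, as in the proof of Theorem 5.23 of Van der Vaart [1998]. Put $\hat h:=\hat\alpha-\alpha_\star$. Since $\mathcal L(\hat\alpha)-\mathcal L(\alpha_\star)\le2\sup|\hat{\mathcal L}-\mathcal L|$, Assumption (A1) gives $\hat h=o_P(1)$.

**An envelope.** Let $\rho_h:=p^0_{\rm m}(\cdot;\alpha_\star+h)/p_{\rm d}$ on $\mathcal D$. By (A2), there are $\eta>0$ and a function $B\ge\eta^{-2}$ with $\mathbb E[B]<\infty$ such that, for $\|h\|\le\eta$,

$$\|\nabla^2\rho_h\|\le B,\qquad|\rho_h-1-g^\top h|\le B\|h\|^2.$$

Where $g\neq0$, take $h=-g/(\|g\|\sqrt B)$ and use $\rho_h\ge0$ to obtain $\|g\|^2\le4B$. With $\xi:=\sqrt B\|h\|$, it follows that

$$|\rho_h-1|\le2\xi+\xi^2,\qquad\min(|\rho_h-1|,|\rho_h-1|^2)\le9B\|h\|^2.\tag{10}$$

**The risk increment.** For a function $f$ on $\mathcal D$, extended by zero, let $P_nf:=n^{-1}\sum_if(x_i)$ and $Q_nf:=n_{\rm y}^{-1}\sum_jr(y_j)f(y_j)$. Both have mean $\mathbb E[f]$. Define

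$$U_h:=\int_1^{\rho_h}A(r\tau/\hat\nu)\,d\tau,\qquad V_h:=\int_1^{\rho_h}\frac{A(r\tau/\hat\nu)}{\max(\tau,1/2)}\,d\tau,\qquad M_n(h):=Q_nU_h-P_nV_h.$$

If the denominator in $V_h$ were $\tau$, the formulas for $\ell_0'$ and $\ell_1'$ would make $M_n(h)$ the exact increment of (2). Since $A\ge0$,

$$M_n(h)\le\hat{\mathcal L}(\alpha_\star+h)-\hat{\mathcal L}(\alpha_\star),\quad\text{with equality if }\min_i\rho_h(x_i)\ge\tfrac12.\tag{11}$$

**Quadratic expansion.** Let $W$ be $U$ or $V$, with integrand $k$, so that $k(1)=\hat a:=A(r/\hat\nu)$. By (A3), $k$ is bounded and $k'$ is bounded on $(1/2,\infty)$, uniformly in $x$ and $\hat\nu$. Hence $|k(\tau)-k(1)|\le K\min(1,|\tau-1|)$ for a constant $K$. By (10), there is a constant $K'$ with

$$|W_h-\hat a\,g^\top h|\le K'B\|h\|^2.$$

For each $x$, the Hessian $k'(\rho_h)\nabla\rho_h\nabla\rho_h^\top+k(\rho_h)\nabla^2\rho_h$ is continuous in $(h,\hat\nu)$ near $(0,\nu)$. Its value $H_W$ at $(0,\nu)$ is bounded by a multiple of $B$, and $H_U-H_V=a\,gg^\top$. Therefore

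$$\sup_{0<\|h\|\le\zeta,\ |\hat\nu-\nu|\le\zeta}\frac{|W_h-\hat a\,g^\top h-\frac12h^\top H_Wh|}{\|h\|^2}$$

tends to zero pointwise as $\zeta\to0$ and is dominated by a multiple of $B$. Its expectation thus tends to zero. Markov's inequality and the law of large numbers give, for every random $h=o_P(1)$,

$$M_n(h)=h^\top S_n+\tfrac12h^\top Jh+o_P(\|h\|^2),\qquad S_n:=(Q_n-P_n)(\hat ag).\tag{12}$$

**The limit.** Replacing $\hat a$ by $a$ changes $\sqrt nS_n$ by a centered vector whose mean square is at most $\mathbb E[(1+r/\hat\nu)(\hat a-a)^2\|g\|^2]$. This tends to zero by (A3) and dominated convergence. The matrix $I$ is finite by (A3) and $\|g\|^2\le4B$. The central limit theorem for the two independent samples now gives $\sqrt nS_n\to N(0,I)$.

Let $\tilde h:=-J^{-1}S_n=O_P(n^{-1/2})$. Integrability of $B$ gives $\max_iB(x_i)=o_P(n)$. By (10), equality therefore holds in (11) at $\tilde h$ with probability tending to one. As $\hat\alpha$ minimizes $\hat{\mathcal L}$, we then have $M_n(\hat h)\le M_n(\tilde h)$. Completing the square in (12) yields

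$$\tfrac12(\hat h-\tilde h)^\top J(\hat h-\tilde h)\le o_P(1)\big(\|\hat h-\tilde h\|^2+\|\tilde h\|^2\big).$$

Since $J$ is positive definite, $\hat h=\tilde h+o_P(n^{-1/2})$, and the claim follows. □

## C PROOF OF PROPOSITION 2

Put $\delta:=\psi-\psi_{\rm NCE}$, so that $\mathbb E[\delta g^\top]=0$ by (4). The $c$-coordinate of $g$ equals $-1$, so $\mathbb E[\delta]=0$ and the last term of (4) is the same for both losses. Moreover, $(1+r/\nu)\psi_{\rm NCE}=J_{\rm NCE}^{-1}g$ is orthogonal to $\delta$. The cross terms therefore vanish when $\psi=\psi_{\rm NCE}+\delta$ is inserted in (4), which gives the formula. If $w_\varphi$ is constant, it cancels in $J^{-1}ag$, and $\delta=0$. □

## D PROOF OF THEOREM 1 AND COROLLARY 1

### D.1 FIRST-ORDER MSE

By (B2), $A$ is Lipschitz near $1/\nu$, so $a=A(1/\nu)+O(\epsilon)$ uniformly in $x$. Thus $J=A(1/\nu)I_{\rm F}+O(\epsilon)$ is invertible for small $\epsilon$, and

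$$\delta:=\psi-s=(aJ^{-1}-I_{\rm F}^{-1})g\qquad\text{satisfies}\qquad\|\delta\|\le O(\epsilon)\|g\|.$$

Both $\mathbb E[\psi g^\top]$ and $\mathbb E[sg^\top]$ equal the identity. Hence $\mathbb E[\delta g^\top]=0$, and in particular $\mathbb E[\delta^\top s]=0$. The trace of (4) is

$$n\,\mathrm{MSE}=\Big(1+\frac1\nu\Big)\Big\{\mathbb E\|\psi\|^2-\|\mathbb E\psi\|^2\Big\}+\frac1\nu\,\mathbb E\big[(r-1)\|\psi\|^2\big].$$

By orthogonality and $\mathbb E[s]=0$, the expression in braces equals

$$\mathbb E\|s\|^2+\mathbb E\|\delta\|^2-\|\mathbb E\delta\|^2=\mathbb E\|s\|^2+O(\epsilon^2).$$

In the last term, $|r-1|\le\epsilon$, so replacing $\psi$ by $s$ also costs $O(\epsilon^2)$. Consequently,

$$n\,\mathrm{MSE}=\mathbb E\|s\|^2+\frac1\nu\,\mathbb E\big[r\|s\|^2\big]+O(\epsilon^2).$$

This is (7), because $\mathbb E\|s\|^2=\operatorname{Tr}(I_{\rm F}^{-1})$ and $\mathbb E[r\|s\|^2]=Z_{\rm n}^2F(p_{\rm n})$.

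### D.2 THE $\chi^2$ IDENTITY

**Lemma 1.** *Let $\mathcal P$ be a set of densities. Let $p_*\in\mathcal P$ satisfy $p_*^2=\kappa q^2+v$, with a constant $\kappa\ge0$ and a function $v\ge0$. If $\int v/p\le\int v/p_*$ for all $p\in\mathcal P$, then $p_*$ is the unique minimizer of $F$ on $\mathcal P$.*

*Proof.* Every density $p$ satisfies

$$\kappa F(p)+\int\frac vp=\int\frac{p_*^2}{p}=1+\chi^2(p_*,p).$$

Subtract the same identity at $p=p_*$, where all terms are finite. For $p\in\mathcal P$, this gives $\kappa F(p)\ge\kappa F(p_*)+\chi^2(p_*,p)$. If $\kappa>0$, then $p_*$ is the unique minimizer. If $\kappa=0$, then $p_*$ is the only element of $\mathcal P$. □

### D.3 POINTWISE CONSTRAINT

Put $u:=p_{\rm d}\|g\|^\gamma/C'$. Constraint (5) says $p\ge u$, which requires $\int u\le1$. Under this condition, the 1-Lipschitz function $\lambda\mapsto\int\max(u,\lambda q)$ is at most $1$ at $\lambda=0$ and at least $1$ at $\lambda=1$. It therefore takes the value $1$ in $[0,1]$.

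For any $\lambda\ge0$ at which it equals $1$, the density $p_*:=\max(u,\lambda q)$ is feasible. Take $\kappa=\lambda^2$ and $v=p_*^2-\lambda^2q^2\ge0$. Wherever $v>0$, every feasible $p$ satisfies $p\ge u=p_*$. Thus $v/p\le v/p_*$ everywhere, and Lemma 1 proves (b).

### D.4 INTEGRAL CONSTRAINT

Put $u:=\sqrt{p_{\rm d}\|g\|^\gamma}$ and $C:=C''$. The constraint is $\int u^2/p\le C$, and $0<(\int u)^2\le C$. The densities (9), with $\lambda=\tau/(1-\tau)$, are

$$p_\tau:=\frac{\sqrt{(1-\tau)q^2+\tau u^2}}{N_\tau},\qquad0\le\tau\le1,$$

where $N_\tau>0$ is the normalizing constant. Let $G(\tau):=\int u^2/p_\tau$.

If $G(0)\le C$, apply Lemma 1 to $p_*=q$, with $\kappa=1$ and $v=0$. If $G(\tau)=C$, apply it to $p_*=p_\tau$, with $\kappa=(1-\tau)/N_\tau^2$ and $v=\tau u^2/N_\tau^2$. The hypothesis of the lemma is then the constraint itself, multiplied by $\tau/N_\tau^2$.

It remains to solve $G(\tau)=C$ when $G(0)>C$. We have $N_\tau p_\tau\le q+u$ and $u^2/p_\tau\le N_\tau u/\sqrt\tau$. By dominated convergence, $N_\tau$ is continuous on $[0,1]$ and $G$ is continuous on $(0,1]$. Fatou's lemma gives $G(\tau)>C$ for small $\tau>0$, whereas $G(1)=(\int u)^2\le C$. A solution therefore exists in $(0,1]$. This proves (c) and completes the proof of Theorem 1. □

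For Corollary 1, the unconstrained case is Lemma 1 with $p_*=q$, $\kappa=1$ and $v=0$. The constrained case is the argument of this subsection with $u=p_{\rm d}$ and $C=1+C_\epsilon$. □
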